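\documentclass[a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Observability for 2D Schr\"odinger equations]
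{Webs and observability for two-dimensional Schr\"odinger equations with bounded potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Among the open subsets of $\R^2$ satisfying a uniform interior cone condition, we characterize those from which the Schr\"odinger equation is observable for every real, bounded, time-independent potential. No periodicity is assumed. The only obstruction is a \emph{web}: long tubes of fixed width that almost avoid the set, meet one another only transversally, and overlap on a fixed proportion of their area. If there is no web, observability holds in every positive time, with a constant that depends on the potential only through its supremum norm. If there is one, some bounded continuous potential destroys observability in every time, and this part holds for all measurable sets. The result is a planar counterpart of the one-dimensional theorem of Su, Sun and Yuan. Its condition lies strictly between thickness and geometric control.
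\end{abstract}

\maketitle

\section{Introduction}

\subsection{Main result}
We study the Schr\"odinger equation in the plane,
\begin{equation}\label{equ:LS}
i\partial_t u+\Delta u-V(x)u=0,\qquad u_{|t=0}=u_0\in L^2(\R^2),
\end{equation}
with a real potential $V\in L^\infty(\R^2)$. It is observable from $\Omega\subset\R^2$ in time $T$ if there is a constant $C$ such that all solutions satisfy
\begin{equation}\label{est:obs}
\|u_0\|_{L^2(\R^2)}^2\le C\int_0^T\|u(t)\|_{L^2(\Omega)}^2\dd t .
\end{equation}

On the line, Su, Sun and Yuan \cite{SSY} proved that a thick set observes the equation in any time and for every bounded potential, with a constant that involves $V$ only through $\|V\|_\infty$. Thickness is already necessary for $V=0$, so this identifies the sets that work in every bounded medium. We ask which sets have this property in the plane. Thickness and the geometric control condition (GCC) coincide on the line but differ in the plane, and neither of them is the answer.

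For a segment $\sigma$, the \emph{tube} $\sigma^r$ is its open $r$-neighbourhood. Angles between segments or lines are taken in $[0,\pi/2]$.

\begin{definition}\label{def:web}
A measurable set $\Omega\subset\R^2$ \emph{leaves a web} if there exist $r,\delta>0$ with the following property. For every $\eps>0$ there are $L>0$ and a finite nonempty family $\cS$ of segments of length $L$ such that
\begin{enumerate}[label=(W\arabic*)]
\item $|\sigma^r\cap\Omega|\le\eps L$ for every $\sigma\in\cS$;
\item two distinct segments of $\cS$ whose tubes meet make an angle at least $1/(\eps L)$;
\item $\big|\bigcup_{\sigma\in\cS}\sigma^r\big|\le(1-\delta)\sum_{\sigma\in\cS}|\sigma^r|$.
\end{enumerate}
\end{definition}

Large square grids of unobserved tubes give the simplest webs. In general the angles may tend to zero and range over many scales, and the number of tubes through a point may be unbounded, as in a Besicovitch set.

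We say that $\Omega$ satisfies the \emph{cone condition} if every point of $\Omega$ is the vertex of an open circular sector contained in $\Omega$, of fixed radius and aperture. This holds for every union of equal open discs or squares.

\begin{theorem}\label{thm:main}
Let $\Omega\subset\R^2$ be an open set satisfying the cone condition. The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Omega$ leaves no web.
\item For all $T,M>0$ there is $C=C(T,M,\Omega)$ such that \eqref{est:obs} holds for every real $V$ with $\|V\|_\infty\le M$.
\item For every real $V\in C^\infty(\R^2)\cap L^\infty(\R^2)$, \eqref{est:obs} holds for some $T$ and $C$.
\end{enumerate}
The implication \textup{(iii)}$\Rightarrow$\textup{(i)} is valid for every measurable set $\Omega$.
\end{theorem}

\begin{remark}
No bound on the derivatives of $V$ is imposed in (iii). The proof of (ii) is by contradiction, so it gives no explicit cost as $T\to0$, in contrast with \cite{SSY}. We do not know whether (i) implies (ii) for arbitrary measurable sets.
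\end{remark}

By duality \cite{Li}, Theorem \ref{thm:main} is also a statement on controllability.

\begin{corollary}
Let $\Omega$ be as in Theorem \ref{thm:main} and let $T>0$. The equation $i\partial_tu+\Delta u-Vu=\one_\Omega f$ is exactly controllable in $L^2(\R^2)$ with controls $f\in L^2((0,T)\times\R^2)$ for every real bounded $V$ if and only if $\Omega$ leaves no web.
\end{corollary}

Here GCC means that all segments of some fixed length meet $\Omega$ in a length bounded from below. Thickness means that all squares of some fixed size meet $\Omega$ in an area bounded from below. GCC rules out (W1), while a set that is not thick leaves a web made of square grids. Hence
\[
\text{GCC}\ \Longrightarrow\ \text{no web}\ \Longrightarrow\ \text{thick}.
\]
The next example shows that neither implication can be reversed.

\begin{corollary}\label{cor:example}
For $\gamma>0$, let $\Omega_\gamma$ be the open $\frac1{20}$-neighbourhood of
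\[
X_\gamma=\big\{x\in\R^2:\ \dist(x_2,\Z)\ge\tfrac15,\ \ \dist\big(x_2-\log^\gamma(2+|x_1|),\Z\big)\ge\tfrac15\big\}.
\]
Then $\Omega_\gamma$ has the properties in Theorem \ref{thm:main} if and only if $\gamma\le1$.
\end{corollary}

All the sets $\Omega_\gamma$ are thick and violate GCC. In windows of fixed size far from the vertical axis, they all look like unions of horizontal strips. The threshold $\gamma=1$ is therefore invisible in such windows.

\subsection{Previous results}
For the free equation on the line, observability in some time is equivalent to thickness \cite{HWW,MPS}, and \cite{SSY} added bounded potentials and short times. In higher dimension thickness remains necessary \cite{MPS}. For uniformly continuous observation weights GCC is sufficient, also with a bounded potential; see \cite{BJ} and \cite[Remarks 1.2 and 2.4]{GK}.

Many results without GCC come from the torus, where every nonempty open set is observable. This was proved for smooth potentials in dimension two by Burq and Zworski \cite{BZ}, for a class containing the continuous potentials in all dimensions by Anantharaman and Maci\`a \cite{AM}, and for $V\in L^2(\mathbb T^2)$ by Bourgain, Burq and Zworski \cite{BBZ}. See Burq and Zhu \cite{BZh} for rougher settings. By Floquet theory, T\"aufer \cite{Ta} treated periodic open sets in $\R^d$ with $V=0$. Le Balc'h and Martin \cite{LM} treated periodic measurable sets in $\R^2$ with periodic potentials, uniformly on compact subsets of $L^\infty$. For non-periodic sets, sufficient conditions for the free equation were given by Le Balc'h and Yu \cite{LY} and by Green and Kleinhenz \cite{GK}.

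These works give sufficient conditions, for a fixed potential or a compact family of potentials. Theorem \ref{thm:main} gives a necessary and sufficient condition for all bounded potentials at once, with no periodicity of $V$ or $\Omega$.

\subsection{Comments on the proof}
A high-frequency wave in an unobserved tube spreads sideways according to a 1D Schr\"odinger equation, and so it reaches $\Omega$. Suppose now that a second tube crosses the first one. A bounded potential oscillating at the difference of the two wave vectors turns each wave into a source for the other, as in Bragg reflection. This source can cancel the spreading.

To do this on a general web, we select by a Vitali-type argument crossings that do not compete with each other. We then make them evenly distributed by an increment argument over scales. Adding up the potentials of the individual crossings would give an unbounded function. We instead give the waves random phases, in the spirit of Fefferman's use of Besicovitch sets \cite{Fe}, and obtain a single bounded potential from Khintchine's inequality and the Hahn--Banach theorem.

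For the converse, we show that an unobserved high-frequency solution lives on nearly unobserved tubes of fixed width. If there is no web, all these tubes are almost tangent to one field of directions. We can then isolate a corridor that receives no energy from transversal waves, and conclude with a 1D Carleman estimate. Reduction to dimension one is also the strategy on the torus \cite{BZ,AM}, where the rational directions are known in advance.

Low frequencies are removed by analyticity in time and the spectral inequality of \cite{NTTV}. This is a qualitative version of the passage through the heat equation in \cite{SSY}. Holomorphic extension in time is also used in \cite{BZh}.

After fixing notation in Section \ref{S:not}, we study the geometry of webs in Section \ref{S:geo}. The trapping potential is built in Section \ref{S:trap}, and high frequencies are treated in Section \ref{S:high}. Theorem \ref{thm:main} is proved in Section \ref{S:main}, and Corollary \ref{cor:example} in Appendix \ref{App}.

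\section{Notation and conventions}\label{S:not}
We set $H=-\Delta+V$ and $P=i\partial_t+\Delta$. Solutions of \eqref{equ:LS} are $u=e^{-itH}u_0$ and satisfy $Pu=Vu$. The symbol $\|\cdot\|$ denotes an $L^2$ norm, and the Fourier transform is unitary. Given a line, $s$ and $y$ are Cartesian coordinates along and across it.

We write $|E|$ for area or length, and $E^r$ for the open $r$-neighbourhood of $E$. For a finite family $\cS$ of segments of length $L$, its total length is $|\cS|=L\,\#\cS$. Its \emph{overlap} at width $A$ is
\[
\cO_A(\cS)=\sum_{\sigma\in\cS}|\sigma^A|-\Big|\bigcup_{\sigma\in\cS}\sigma^A\Big|=\int\Big(\sum_{\sigma\in\cS}\one_{\sigma^A}-1\Big)_+\dd x .
\]
We call $\cS$ \emph{$(A,\eps)$-separated} if (W2) holds with $r=A$. If moreover $\cO_A(\cS)>0$, then $\eps L\ge2/\pi$. In particular, $L\to\infty$ as $\eps\to0$ in Definition \ref{def:web}.

\section{Geometry of webs}\label{S:geo}

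\subsection{Weaves}
Suppose that the lines of two segments meet at a point $p$ with angle $\alpha>0$, and put $h=1/\sin\alpha$. The \emph{footprints} are the closed intervals of centre $p$ and half-length $h$ on the two lines. If both are contained in the respective segments, we call the pair a \emph{crossing} of centre $p$ and \emph{size} $h$. A \emph{weave} in $\cS$ is a set of crossings whose footprints on each segment are pairwise disjoint. Its weight $\wt$ is the sum of the sizes.

\begin{lemma}\label{le:weave}
\textup{(a)} If $r\le\frac12$, every weave in $\cS$ satisfies $4r^2\wt\le\cO_r(\cS)$.

\textup{(b)} If $\cS$ is $(A,\eps)$-separated, then all crossings have size at most $2\eps L$, and some weave satisfies $\cO_A(\cS)\le C_A(\wt+\eps|\cS|)$.
\end{lemma}

\begin{proof}
(a) The points at distance less than $r$ from both lines of a crossing form a parallelogram of area $4r^2h$ contained in $B(p,2rh)$. It projects orthogonally into both footprints. A point lying in $k$ such parallelograms therefore lies in at least $2k$ tubes, and (a) follows.

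(b) Go through the crossings in order of decreasing size, and keep each one that forms a weave with those already kept. Let $x$ lie in the $A$-tubes of two segments. Their lines meet at a point $p$, with $h\le2\eps L$ and $|x-p|\le2Ah$. If the pair is not a crossing, then $x$ is within $(5A+1)h$ of an endpoint of one of the two segments. If it is a crossing, one of its footprints meets a kept footprint of size $h_1\ge h$ on the same segment. Then $x$ is within $(2A+2)h_1$ of the centre of that footprint.

Remove from each $\sigma^A$ the discs of radius $2(5A+1)\eps L$ about its endpoints, and the discs of radius $(2A+2)h_1$ about the centres of its kept crossings. The remaining sets are disjoint, and the removed area is at most $C_A(\wt+\eps|\cS|)$.
\end{proof}

Applying (b) and then (a) at width $\min(r,\frac12)$, we get the following criterion.

\begin{corollary}\label{cor:crit}
Let $A\ge r>0$ and $c>0$. If for every $\eps>0$ some nonempty $(A,\eps)$-separated family satisfies \textup{(W1)} and $\cO_A(\cS)\ge c|\cS|$, then $\Omega$ leaves a web.
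\end{corollary}

We next arrange that the crossings are spread along almost all of the segments.

\begin{lemma}\label{le:uniform}
Let $\Omega$ leave a web. There are $r\in(0,\frac12]$ and $\kappa>0$, depending only on the two parameters of the web, with the following property. For every integer $N\ge2$ there exist $\ell\ge1$, a nonempty family $\cS$ of segments of length $N\ell$, each divided into $N$ pieces of length $\ell$, and a weave in $\cS$ such that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item the open rectangles $R_\sigma$ of axis $\sigma\in\cS$ and half-width $r$ satisfy $|R_\sigma\cap\Omega|\le\ell$, and their pairwise intersections have diameter at most $\ell$;
\item every footprint lies in a single piece;
\item all but a proportion $1/N$ of the pieces $I$ are \emph{rich}, meaning that the total size $\wt(I)$ of the crossings with a footprint in $I$ is at least $\kappa\ell$.
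\end{enumerate}
\end{lemma}

\begin{proof}
We choose an integer $J$ large and then $\eps$ small. Let $\cS_0$ be given by Definition \ref{def:web}. By Lemma \ref{le:weave}(b), it has a weave of weight at least $8\kappa|\cS_0|$, with $\kappa=\kappa(r,\delta)>0$. We now replace $r$ by $\min(r,\frac12)$.

Divide each segment into $N^k$ equal pieces of level $k$, for $0\le k\le J$. Delete the crossings with a footprint containing an endpoint of a piece of level $J$. This costs at most $2\eps(N^J+1)|\cS_0|$, so a weight at least $4\kappa|\cS_0|$ remains. For a set $F$ of pieces of level $k$, let $\wt(F)\le|F|$ be the total size of the crossings with both footprints in $F$. Put
\[
\Phi(F)=\wt(F)-2\kappa|F|,\qquad m_k=\max_{F\text{ of level }k}\Phi(F).
\]
Then $2\kappa|\cS_0|\le m_0\le\dots\le m_J\le|\cS_0|$, so $m_{k+1}-m_k\le|\cS_0|/J$ for some $k<J$. Let $\cS$ be a maximizer at this level, with the induced weave, and let $\ell=L/N^{k+1}$. Note that $|\cS|\ge m_k\ge2\kappa|\cS_0|$.

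Removing from $\cS$ all the pieces of level $k+1$ that are not rich increases $\Phi$ by at least $\kappa$ times their total length. That length is thus at most $|\cS_0|/(\kappa J)$, which gives (c) for $J\ge N/\kappa^2$. Rectangles coming from the same segment of $\cS_0$ are disjoint. The others meet in sets of diameter at most $4\eps L$, by (W2). So (a) holds, and $\ell\ge1$, as soon as $4\eps\le N^{-J}$.
\end{proof}

\subsection{Direction fields}
When there is no web, the nearly unobserved lines are organized by a single field of directions.

\begin{lemma}\label{le:field}
Suppose that $\Omega$ leaves no web, and let $0<r\le1\le R$ and $\eta>0$. There is $\eps>0$ such that every square $Q$ of side $L\ge1/\eps$ and centre $x_Q$ carries a Borel field of directions $\theta$ with the following property. If a line $\Lambda$ is within distance $R$ of a parallel line $\Lambda_0$ satisfying
\begin{equation}\label{equ:free}
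|\Lambda_0^r\cap\Omega\cap B(x_Q,4L)|\le\eps L,
\end{equation}
then the set $\{x\in\Lambda\cap Q:\angle(\theta(x),\Lambda)>1/(\eps L)\}$ has length at most $\eta L$.
\end{lemma}

\begin{proof}
Suppose that this fails for a sequence $\eps_n\to0$ and squares $Q=Q_n$ of side $L=L_n\ge1/\eps_n$. We take $n$ large throughout.

\smallskip
\textbf{Step 1.} Extraction of a core. Consider the lines within distance $L$ of $x_Q$ that satisfy \eqref{equ:free} with $\eps_n$. On each of them, let $\sigma(\Lambda)$ be the segment of length $2L$ centred at the point closest to $x_Q$. Choose a maximal family $\cL$ of these lines whose segments are at mutual Hausdorff distance at least $1$. Describe a line by its normal angle $\vartheta$ and its signed distance $p$ to $x_Q$. The points $(L\vartheta,p)$ are uniformly separated, so $\cL$ is finite and
\begin{equation}\label{equ:net}
\begin{gathered}
\text{for $\Lambda\in\cL$, at most $C(A)$ lines of $\cL$ make an angle $\le A/L$ with $\Lambda$}\\
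\text{and come within distance $A$ of it in $B(x_Q,4L)$.}
\end{gathered}
\end{equation}

Call two lines \emph{transversal} if their angle is at least $1/(2\eps_nL)$. Let $X(\Lambda)$ be the set of points of $\sigma(\Lambda)$ within distance $2R+2$ of $\sigma(\Lambda')$ for some transversal $\Lambda'$ in the current family. As long as possible, remove from the family a line with $|X(\Lambda)|\le\eta L/2$.

Assume that all the lines get removed. Let $\theta(x)$ be the direction of the last removed line passing within distance $R+1$ of $x$, and a fixed direction if there is none. Take $\Lambda$ meeting $Q$ and $\Lambda_0$ as in the statement. Some $\Lambda_1\in\cL$ has $\sigma(\Lambda_1)$ within Hausdorff distance $1$ of $\sigma(\Lambda_0)$, and then $\angle(\Lambda_1,\Lambda)\le2/L$. If $x\in\Lambda\cap Q$ and $\angle(\theta(x),\Lambda)>1/(\eps_nL)$, then $x$ projects into the set $X(\Lambda_1)$ computed when $\Lambda_1$ was removed. These points have total length at most $\eta L$, contrary to our assumption.

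So a nonempty family remains, still denoted by $\cL$, in which $|X(\Lambda)|>\eta L/2$ for every $\Lambda$. Pick $\Lambda\in\cL$ and then $x\in\sigma(\Lambda)$ uniformly at random. Let $\cN_A(x)$ be the number of lines of $\cL$ at distance less than $A$ from $x$.

\smallskip
\textbf{Step 2.} Tightness of multiplicities. We claim that for every $A\ge1$,
\begin{equation}\label{equ:tight}
\lim_{m\to\infty}\limsup_{n\to\infty}\PP(\cN_A(x)>m)=0 .
\end{equation}
Suppose that the limit exceeds $c>0$, and fix $\eps>0$. Extend the segments symmetrically to length $4L$. By \eqref{equ:net} and greedy colouring, they split into $m=m(A,\eps)$ families $\cS_i$ that are $(A+1,\eps)$-separated. For infinitely many $n$,
\[
\sum_i\cO_{A+1}(\cS_i)\ge\int_{B(x_Q,2L)}(\cN_{A+1}-m)_+\ge\frac12\int_{B(x_Q,2L)\cap\{\cN_{A+1}>2m\}}\cN_1\ge2cL\,\#\cL .
\]
In the last inequality we integrated over the normal intervals of half-length $1$ at the points $x\in\sigma(\Lambda)$ where $\cN_A(x)>2m$. Some nonempty $\cS_i$ therefore has $\cO_{A+1}(\cS_i)\ge\frac c2|\cS_i|$, and it satisfies (W1) for large $n$. Corollary \ref{cor:crit} gives a web. This contradiction proves \eqref{equ:tight}.

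\smallskip
\textbf{Step 3.} Choice of a scale. Put $A=2R+3$. Let $Y$ be the set of points lying in the $A$-tubes of two transversal segments $\sigma(\Lambda),\sigma(\Lambda')$. By \eqref{equ:tight}, there is $m_1$ such that $x\in X(\Lambda)$ and $\cN_2(x)\le m_1$ with probability at least $\eta/8$. The open normal intervals of half-length $1$ at these points lie in $Y$ and cover no point more than $m_1$ times. Hence $|Y|\ge c_1L\,\#\cL$, with $c_1>0$ independent of $n$. Set $c_2=c_1/(32A)$ and choose $m_2$ with $\PP(\cN_{2A+1}(x)>m_2)\le c_2$ for large $n$.

Now fix $\eps\in(0,1)$, and put $K=\lceil1/\eps\rceil$ and $\ell_j=2L/K^j$. Let $E_j$ be the event that some line of $\cL$ at distance less than $2A+K$ from $x$ makes an angle in $[1/\ell_j,K/\ell_j)$ with $\Lambda$. These ranges are disjoint, so $\sum_j\one_{E_j}\le\cN_{2A+K}(x)$. By \eqref{equ:tight}, we have $\PP(E_j)\le c_2$ for some $j$ bounded independently of $n$.

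Divide the segments into pieces of length $\ell=\ell_j$. Call a piece \emph{clean} if it contains a point where $E_j$ fails and $\cN_{2A+1}\le m_2$. The other pieces form a proportion at most $2c_2$, and their $A$-tubes cover an area at most $16Ac_2L\,\#\cL\le|Y|/2$. So at least half of $Y$ lies in the tubes of two clean transversal pieces.

\smallskip
\textbf{Step 4.} Conclusion. Say that two distinct pieces \emph{conflict} if their $A$-tubes meet and their angle is less than $K/\ell$. Suppose that a clean piece $I$ conflicts with a piece of $\Lambda'$. Every point of $I$ is at distance less than $2A+K$ from $\Lambda'$. By cleanness the angle is less than $1/\ell$, so this distance is in fact less than $2A+1$. There are thus at most $m_2$ such lines, and $I$ conflicts with at most $3m_2$ pieces. Transversal pieces do not conflict when $n$ is large.

Select the pieces independently with probability $p=1/(12m_2)$, and discard those that conflict with another selected piece. The resulting family $\cS$ is $(A,\eps)$-separated. Two clean transversal pieces both survive with probability at least $p^2/2$. For some outcome, therefore,
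\[
\cO_A(\cS)\ge\tfrac14p^2c_1L\,\#\cL\ge\tfrac18p^2c_1|\cS| .
\]
Property (W1) holds because $\eps_nL\le\eps\ell$ for large $n$. As $p$ and $c_1$ do not depend on $\eps$, Corollary \ref{cor:crit} gives a web. This contradiction completes the proof.
\end{proof}

\section{Trapping potentials}\label{S:trap}

The following lemma lets one bounded function act on any number of waves. Expectations refer to independent angles $\psi_j$, uniformly distributed modulo $2\pi$, and $|\cdot|$ is the Euclidean norm.

\begin{lemma}\label{le:HB}
There is an absolute constant $M_0$ such that, if $a,b\in\R^m$ and $|b|\le B|a|$, then some real Borel function $W(\psi)$ with $|W|\le M_0B$ satisfies
\[
\E\Big[W(\psi)\Big(\sum_{i}a_i\cos\psi_i\Big)e^{\pm i\psi_j}\Big]=\frac{b_j}2,\qquad 1\le j\le m .
\]
\end{lemma}

\begin{proof}
We may assume $a\ne0$. Let $U=\sum a_j\cos\psi_j$ and $G=\sum g_j\cos(\psi_j-\gamma_j)$, with $g_j,\gamma_j$ real. Put $X=\sum_{i\ne j}a_i^2g_j^2$, $Y=\sum a_j^2g_j^2$ and $d_j=\frac12a_jg_j\cos\gamma_j$. Expanding, we find
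\[
\E[U^2G^2]=\frac X4+\frac Y8+\Big(\sum_jd_j\Big)^2+\sum_{i\ne j}d_id_j .
\]
The last sum is at least $-\frac14\min(X,Y)\ge-\frac1{16}(3X+Y)$, so $\E[U^2G^2]\ge|a|^2|g|^2/16$. Khintchine's inequality gives $\E[U^4G^4]\le C|a|^4|g|^4$. By H\"older's inequality, $\E|UG|\ge c|a||g|$. The real linear form $UG\mapsto\E[G\sum b_j\cos\psi_j]$ thus has norm at most $M_0B$ on a subspace of $L^1$. A Hahn--Banach extension is represented by the required $W$.
\end{proof}

\begin{proposition}\label{prop:quasi}
Let the measurable set $\Omega$ leave a web with parameters $r,\delta$. There is $M=M(r,\delta)$ such that for every $\eta>0$ one can find $\lambda>0$, a real $V\in C_c^\infty(\R^2)$ with $|V|\le M$, and $v\in H^2(\R^2)$ satisfying
\[
\|v\|=1,\qquad\|(H-\lambda^2)v\|+\|v\|_{L^2(\Omega)}\le\eta .
\]
\end{proposition}

\begin{proof}
We use the objects of Lemma \ref{le:uniform} and let $N\to\infty$. Constants depend only on $r$ and $\kappa$. Choose $\lambda$ uniformly in $[\lambda_0,2\lambda_0]$, where $\lambda_0=\sqrt N\ell$, and choose independent uniform angles $\phi_\sigma$, $\sigma\in\cS$. With $e_\sigma$ a unit vector along $\sigma$, set
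\[
\psi_\sigma(x)=\lambda e_\sigma\cdot x+\phi_\sigma,\qquad\|f\|_\bullet^2=|\cS|^{-1}\,\E\|f\|^2 .
\]

\textbf{Step 1.} The potential. Fix a real $w\in C_c^\infty(-r,r)$ equal to $1$ on $[-\frac r2,\frac r2]$. Let $w_0,w_2$ be real step functions within $1/N$ of $w,w''$, with $w_0=1$ on $[-\frac r2,\frac r2]$. To a crossing $\{\sigma,\sigma'\}$ of the weave we attach in $R_\sigma$ the parallelogram $\{|y|<r,\ |y'|<r/2\}$, where $y,y'$ are the coordinates across $\sigma,\sigma'$. Its sections parallel to $\sigma$ have length $rh$, and it projects into both footprints. Let $Y_I$ be the union of these parallelograms over the crossings on a piece $I\subset\sigma$, and define
\[
a_\sigma=\one_{R_\sigma}w_0(y),\qquad b_\sigma=w_2(y)\sum_{I\subset\sigma\text{ rich}}\frac{\ell}{r\wt(I)}\one_{Y_I}.
\]
Then $|b_\sigma|\le B=B(r,\kappa)$, and on every rich piece
\begin{equation}\label{equ:mean}
\int_I\big(b_\sigma(s,y)-w_2(y)\big)\dd s=0,\qquad|y|<r .
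\end{equation}

If $b_\sigma(x)\ne0$, the partner $\sigma'$ in the corresponding crossing has $a_{\sigma'}(x)=1$. For fixed $x$ the map $\sigma\mapsto\sigma'$ is injective, since the footprints on $\sigma'$ are disjoint. Therefore $\sum b_\sigma(x)^2\le B^2\sum a_\sigma(x)^2$. Let $W_x$ be given by Lemma \ref{le:HB} for these vectors, using only the indices $\sigma$ with $x\in R_\sigma$. Only finitely many choices are needed. Put $V(x)=W_x(\psi(x))$, and $V=0$ outside the rectangles. Then $|V|\le M:=M_0B$.

\smallskip
\textbf{Step 2.} The approximate solution. Let $u=\sum_\sigma\chi(s)w(y)\cos\psi_\sigma$. Here $\chi$ is a smooth cutoff supported in $\sigma$, which passes from $0$ to $1$ over a length $N^{3/4}\ell$ at each end. By orthogonality in the angles $\phi_\sigma$,
\[
c\le\|u\|_\bullet\le C,\qquad\|\one_\Omega u\|_\bullet=o(1),\qquad\Big\|u-\sum a_\sigma\cos\psi_\sigma\Big\|_\bullet=o(1).
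\]
Expand $W_x(\psi)\sum a_\sigma(x)\cos\psi_\sigma$ in a Fourier series in $\psi$. Since $\lambda\chi'$ and $\chi''$ tend to zero uniformly, we get, in the norm $\|\cdot\|_\bullet$,
\begin{equation}\label{equ:exp}
f:=(H-\lambda^2)u=\sum_{k\in\Z^{\cS}}f_k(x)e^{ik\cdot\psi(x)}+o(1),\qquad\sum_k\|f_k\|^2\le C|\cS| .
\end{equation}
The functions $f_k$ are deterministic, and $f_k$ vanishes outside $R_\sigma$ whenever $k_\sigma\ne0$. If the only nonzero entry of $k$ is $k_\sigma=\pm1$, we take $f_k=\frac12(b_\sigma-w_2)$ over the rich pieces of $\sigma$, and $f_k=0$ elsewhere. The other pieces are absorbed in the error term, by Lemma \ref{le:uniform}(c). For these $k$, \eqref{equ:mean} gives $f_k=\partial_sG_\sigma$ with $|G_\sigma|\le C\ell\one_{R_\sigma}$.

\smallskip
\textbf{Step 3.} The resonant part. Fix $D\ge1$, and let $\Pi$ be the Fourier projection on $\{||\xi|^2-\lambda^2|\le D\}$. We show that $\|\Pi f\|_\bullet=o(1)$. The terms of \eqref{equ:exp} remain orthogonal after applying $\Pi$, so we treat them separately.

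\emph{Case 1: $k$ has at least two nonzero entries.} Then $g=f_ke^{ik\cdot\psi}$ is supported in a set of diameter at most $\ell$, and we use the trace argument of \cite{AH}. By Cauchy--Schwarz, $\int\sup_{\xi_1}|\widehat g|^2\dd\xi_2\le C\ell\|g\|^2$. The part of the annulus where $|\xi_1|\ge|\xi_2|$ has horizontal sections of length at most $CD/\lambda$. The other part is symmetric. Hence $\|\Pi g\|^2\le CDN^{-1/2}\|f_k\|^2$.

\emph{Case 2: $k\cdot\psi=j\psi_\sigma$ with $j\ne\pm1$.} A frequency $\zeta$ of $f_k$ contributes only if $||\zeta+j\lambda e_\sigma|^2-\lambda^2|\le D$. This quadratic polynomial in $\lambda$ has leading coefficient of modulus at least $1$. So the event has probability at most $4\sqrt D/\lambda_0=o(1)$.

\emph{Case 3: $k\cdot\psi=\pm\psi_\sigma$.} The condition becomes $||\zeta|^2\pm2\lambda\zeta_1|\le D$, where $\zeta_1=\zeta\cdot e_\sigma$. Let $N^{1/4}\ge2D$. If $|\zeta|^2\le N^{1/4}$, the condition forces $|\zeta_1|\ell\le N^{-1/4}$. As $f_k=\partial_sG_\sigma$, these frequencies contribute at most $CN^{-1/2}|R_\sigma|$ to the squared norm. If $|\zeta|^2>N^{1/4}$, the condition forces $|\zeta_1|\ge N^{1/4}/(8\lambda_0)$, and then it has probability at most $8DN^{-1/4}$.

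Summing over $k$ proves the claim.

\smallskip
\textbf{Step 4.} Conclusion. Let $g=(-\Delta-\lambda^2)^{-1}(1-\Pi)f$, so that $\|g\|_\bullet\le C/D$. The function $v=u-g\in H^2$ satisfies $(H-\lambda^2)v=\Pi f-Vg$. Thus
\[
\|(H-\lambda^2)v\|_\bullet+\|\one_\Omega v\|_\bullet\le C/D+o(1),\qquad\|v\|_\bullet\ge c-C/D .
\]
Take $D$ and then $N$ large. After normalization, some outcome gives the required inequality with $\eta/2$. Finally we mollify $V$, which changes $Vv$ arbitrarily little in $L^2$ by dominated convergence.
\end{proof}

\section{High-frequency observability}\label{S:high}

\begin{proposition}\label{prop:high}
Let $\Omega$ be an open set that satisfies the cone condition and leaves no web, and let $T,M>0$. There are no sequences $\lambda_n\to\infty$, $V_n$ real with $\|V_n\|_\infty\le M$, and $u_n=e^{-itH_n}f_n$ with $f_n\in H^2(\R^2)$, such that
\[
\|f_n\|=1,\qquad\|(H_n-\lambda_n^2)f_n\|=o(\lambda_n^2),\qquad\|u_n\|_{L^2((0,T)\times\Omega)}\to0 .
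\]
\end{proposition}

In the rest of this section we assume that such sequences exist. We usually omit the index $n$, and constants may depend on $T,M,\Omega$. Note that $\|(\Delta+\lambda^2)u(t)\|=o(\lambda^2)$ uniformly in $t$. Since $\Omega$ is thick and satisfies the cone condition, we can fix $R\ge10$ and $\rho\in(0,1)$ such that
\begin{equation}\label{equ:discs}
\text{every square of side $R/4$ contains a disc of radius $3\rho$ included in $\Omega$.}
\end{equation}

\subsection{Concentration on unobserved tubes}
Fix a real radial $\phi\in C_c^\infty(\R^2)$ equal to $1$ on $B(0,3R)$. Define the measures
\[
\mu_x(\mathrm d\xi)=\Big(\int_0^T\big|\mathcal F[\phi(\cdot-x)u(t)](\xi)\big|^2\dd t\Big)\dd\xi,\qquad\mu=\mu_x(\mathrm d\xi)\dd x .
\]
The mass of $\mu$ is $T\|\phi\|^2$, and $\mu\{|\xi|\notin[\lambda/2,2\lambda]\}\to0$. Let $S$ be an open square centred at $0$, with sides parallel to the axes, that contains $\supp\phi$. Let $R_1$ be its diameter.

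\begin{lemma}\label{le:tubes}
For every $\eta>0$ there are $r\in(0,1]$, $\kappa\in(0,T]$ and $\eps_n\to0$ with the following property. Outside a set of $\mu$-measure at most $C\eta+o(1)$, every $(x,\xi)$ satisfies $\lambda/2\le|\xi|\le2\lambda$, and some line $\Lambda_0$ parallel to $\xi$ and within distance $R_1$ of $x$ satisfies
\[
|\Lambda_0^r\cap\Omega\cap B(x,\kappa\lambda)|\le\eps_n\lambda .
\]
\end{lemma}

\begin{proof}
Let $\|\cdot\|_*$ be the norm of $L^2(0,T;H^{-3/2}(S))$, where $H^{-3/2}(S)$ is the space of restrictions. The set $\mathcal K=\{w:\|w\|_*^2+\|Pw\|_*^2\le1\}$ is compact and metrizable in the weak topology. For $\psi\in C_c^\infty(S)$, the functions $t\mapsto\langle w(t),\psi\rangle$ with $w\in\mathcal K$ are bounded in $H^1(0,T)$. So they are equicontinuous, and $\langle w(t),\psi\rangle$ is continuous on $\mathcal K\times[0,T]$.

\smallskip
\textbf{Step 1.} No concentration on isolated lines. Let $w\in\mathcal K$, and write $(s,y)$ for the coordinates in $S$. We claim that for almost every $t$ with $w(t)\ne0$, the support of $w(t)$ contains pairs of points with distinct but arbitrarily close ordinates.

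Test $w$ in the variable $s$ against a function $g$ from a countable dense set. The result $w_g$ satisfies $(i\partial_t+\partial_y^2)w_g=F$, with $w_g,F\in L^2_tH^{-3/2}_y$. It suffices to show that $\supp w_g(t)$ has no isolated point for almost every $t$. Derivatives of a Dirac mass do not belong to $H^{-3/2}$. So we need only consider, for each rational interval $J$, the set $E$ of times at which $w_g(t)=c(t)\delta_{y(t)}$ on $J$, with $c(t)\ne0$.

Suppose that $t\in E$ is a Lebesgue point of $F$ and a limit of other points $t_k\in E$. By continuity, $y(t_k)\to y(t)$. Let $\beta\in C_c^\infty(J)$ equal $1$ near $y(t)$. Test the equation against $(y-y(t))(y-y(t_k))\beta(y)$ and average between $t$ and $t_k$. The time derivative contributes zero, and in the limit
\[
2c(t)=\big\langle F(t),(y-y(t))^2\beta\big\rangle .
\]
The last test function tends to zero in $H^2$ when $\beta$ is rescaled to shrink to $y(t)$. Hence $c(t)=0$, which is absurd. Thus $E$ is a null set.

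\smallskip
\textbf{Step 2.} Gates. The middle half of a sector always contains a ray whose angle with a given line is bounded from below. The cone condition therefore gives $d_0,c_0\in(0,1)$ with the following property. If two parallel lines are at distance $d\le d_0$ and $p\in\Omega$ is within $d/4$ of their midline, then $\Omega$ contains a disc of radius $2c_0d$ centred on one of the two lines, within distance $1$ of $p$.

A \emph{gate} is a pair $\psi_1,\psi_2\in C_c^\infty(S)$ supported in discs of radius $c_0d$, whose centres lie in $S$ and have ordinates differing by $d\in(0,d_0]$. Each gate defines an open set $\{\langle w(t),\psi_1\rangle\langle w(t),\psi_2\rangle\ne0\}$ in $\mathcal K\times[0,T]$. Choose a sequence of gates for which these sets have the same union as for all gates. Let $\mathcal C_k$ be the closed set of $(w,t)$ such that $|\langle w(t),\phi\rangle|^2\ge\eta$ and $\min_i|\langle w(t),\psi_i\rangle|\le1/k$ for each of the first $k$ gates.

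The functions $w\mapsto|\{t:(w,t)\in\mathcal C_k\}|$ are upper semicontinuous, and they decrease to $0$ by Step 1. By Dini's theorem, one of them is at most $\eta$ on $\mathcal K$. Fix this $k$. By equicontinuity, there is $\kappa\le\min(\eta,T)$ such that, for each $w\in\mathcal K$ and for $t$ outside a set of measure $5\eta$, the following holds. If $|\langle w(t),\phi\rangle|^2\ge\eta$, then $[t-2\kappa,t+2\kappa]\subset[0,T]$, and one of the first $k$ gates satisfies
\begin{equation}\label{equ:gate}
\min_i|\langle w(t'),\psi_i\rangle|\ge\frac1{2k}\qquad\text{for }|t'-t|\le2\kappa .
\end{equation}

\textbf{Step 3.} Moving frames. For $z=(x_0,\xi)$, let $O_\xi$ be the rotation taking $(1,0)$ to $\xi/|\xi|$, and set
\[
g^z(t,x)=e^{-i|\xi|x_1-i|\xi|^2t}\,g(t,x_0+2t\xi+O_\xi x).
\]
This transformation commutes with $P$. Since $\langle\xi\rangle^{-3}$ is integrable, Plancherel's theorem gives $\int\|g^z\|_*^2\dd z\le C\|g\|^2_{L^2((0,T)\times\R^2)}$. Put $m(z)=\|u^z\|_*^2+\|(Vu)^z\|_*^2$. Then $\int m\dd z\le C$ and $|\langle u^z(t),\phi\rangle|^2\le Cm(z)$. Moreover,
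\begin{equation}\label{equ:flow}
\mu(\mathcal B)=\frac1{4\pi^2}\int\!\!\int_0^T\one_{\mathcal B}(x_0+2t\xi,\xi)\,|\langle u^z(t),\phi\rangle|^2\dd t\dd z .
\end{equation}

Let $\eps_n'=\|u\|_{L^2((0,T)\times\Omega)}+1/n$. At a cost $o(1)$ in \eqref{equ:flow}, we may assume that $m(z)>0$, $\lambda/2\le|\xi|\le2\lambda$ and $\|(\one_\Omega u)^z\|_*^2\le\eps_n'm(z)$. At a further cost $C\eta$, we may assume that \eqref{equ:gate} holds for $w=u^z/\sqrt{m(z)}$.

In the original plane, the two discs of the gate travel along lines parallel to $\xi$, with speed in $[\lambda,4\lambda]$. Whenever the $i$-th disc lies in $\Omega$, we have $\langle u^z,\psi_i\rangle=\langle(\one_\Omega u)^z,\psi_i\rangle$. By \eqref{equ:gate}, the positions at which this happens for $|t'-t|\le2\kappa$ have total length $O(\eps_n'\lambda)$. Let $\Lambda_0$ be the midline. By Step 2, every point of $\Lambda_0^{d/4}\cap\Omega\cap B(x_0+2t\xi,\kappa\lambda)$ is within distance $1$ of an interval of such positions of length $2c_0d$. So this set has area $O(\eps_n'\lambda)$. We take for $r$ the least value of $d/4$ among the $k$ gates.
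\end{proof}

\begin{corollary}\label{cor:dir}
For every $\eta>0$ there are $K_0$ and Borel unit vector fields $\theta_n$ on $\R^2$ such that $\limsup_n\mu\{|\xi\cdot\theta_n(x)^\perp|>K_0\}\le\eta$.
\end{corollary}

\begin{proof}
Apply Lemma \ref{le:tubes}, and then Lemma \ref{le:field} with parameters $r,R_1,\eta$ on each square of a tiling of side $L=\kappa\lambda/5$. For large $n$, the lines $\Lambda_0$ satisfy \eqref{equ:free}. A trajectory $x_0+2t\xi$, $0<t<T$, with $\lambda/2\le|\xi|\le2\lambda$ meets at most $C\lambda/L$ squares. In each one, it spends a time at most $\eta L/\lambda$ at non-exceptional points where $\angle(\theta_n(x),\xi)>1/(\eps L)$. By \eqref{equ:flow}, these points have $\mu$-measure at most $C\eta$. Take $K_0=10/(\eps\kappa)$ and rename $\eta$.
\end{proof}

\subsection{Choice of a corridor}
Fix $\varrho\in C_c^\infty(-1,1)$ with $\varrho\ge0$ and $\int\varrho=1$. For a unit vector $\theta$ and $K\in\{1,2,4,\dots\}$, let $\Pi_K=\Pi_K^\theta$ be convolution with $K\varrho(Ky)$ in the direction $\theta^\perp$. Let $p$ be the Fourier transform of a radial function in $C_c^\infty(B(0,1))$, with $p(0)=0$ and $p=1$ on the unit circle. Let $\Gamma$ be the Fourier multiplier $p(\xi/\lambda)$. Its kernel is bounded in $L^1$ and supported in $B(0,1/\lambda)$, and
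\begin{equation}\label{equ:ang}
\lambda\int_{\mathbb S^1}\langle\xi\cdot\theta^\perp\rangle^{-3/2}|p(\xi/\lambda)|^2\dd\theta\le C\qquad\text{for all }\xi .
\end{equation}
Set $v=\Gamma u$. Then $v-u\to0$ in $L^2((0,T)\times\R^2)$. Define
\[
q(x,\theta)=\|\Pi_1^\theta v\|^2_{L^2((0,T)\times B(x,2))},\qquad
q_K(x,\theta)=\|(1-\Pi_K^\theta)v\|^2_{L^2((0,T)\times B(x,2R))},
\]
and the measure $\nu=\lambda q\dd x\dd\theta$.

\begin{lemma}\label{le:onedir}
The mass of $\nu$ is bounded, and for every $\eta>0$ we have
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\nu\{q_K>\eta q\}=0 .
\]
\end{lemma}

\begin{proof}
The kernels have small supports, so $u$ may be replaced by $\phi(\cdot-x)u$ in $q$ and $q_K$. Hence
\[
q\le C\int\langle\xi\cdot\theta^\perp\rangle^{-2}|p(\xi/\lambda)|^2\dd\mu_x,\qquad
q_K\le C\int\min\Big(1,\frac{|\xi\cdot\theta^\perp|^2}{K^2}\Big)\dd\mu_x .
\]
With $a(x)=\mu_x(\R^2)$, \eqref{equ:ang} gives $\lambda\int q\dd\theta\le Ca(x)$, which bounds the mass.

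Let $\eta_0>0$, and take $K_0\ge1/\eta_0$ and $\theta_n$ from Corollary \ref{cor:dir}. Let $b(x)$ be the $\mu_x$-measure of the $\xi$ with $|\xi\cdot\theta_n(x)^\perp|>K_0$ or $|\xi|\notin[\lambda/2,2\lambda]$. Then $\int b\le2\eta_0$ for large $n$. Put $G=\{(x,\theta):|\theta\cdot\theta_n(x)^\perp|\le8K_0/\lambda\}$. The remaining $\xi$ satisfy $|\xi\cdot\theta^\perp|\ge3K_0$ off $G$, and $|\xi\cdot\theta^\perp|\le17K_0$ on $G$. Consequently
\[
\nu(G^c)\le C\eta_0,\qquad q_K\le C(K_0/K)^2a+Cb\quad\text{on }G .
\]
For $\eps\in(0,1)$ it follows that
\[
\nu\{q<\eps a\}\le C\eta_0+CK_0\eps,\qquad\nu\{q_K>\eps a\}\le C\eta_0/\eps\quad\text{if }K\ge CK_0\eps^{-1/2}.
\]
Since $\eta_0$ is arbitrary, $\limsup_n\nu\{q<\eps a\}$ tends to zero with $\eps$. For the same reason, $\limsup_n\nu\{q_K>\eps a\}$ tends to zero as $K\to\infty$, for fixed $\eps$. We conclude from $\{q_K>\eta q\}\subset\{q<\eps a\}\cup\{q_K>\eta\eps a\}$.
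\end{proof}

A \emph{corridor} is a pair $\omega=(x_0,\theta)$, with coordinates $x=x_0+s\theta+y\theta^\perp$. We write $v_K=\Pi_K^\theta v$, $I_0=(T/3,2T/3)$ and $J_0=(-R-2,R+2)$.

\begin{lemma}\label{le:corridor}
We can choose corridors $\omega_n$ and multiply $v$ by constants so that
\begin{equation}\label{equ:norm}
\|v_1\|_{L^2(I_0\times(-\lambda,\lambda)\times(-1,1))}=1
\end{equation}
and the following hold. In \textup{(a)} and \textup{(b)}, norms and limits are in $L^2((0,T)\times(-\lambda,\lambda)\times J_0)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\|\partial_y^lv_K\|+\|\partial_y^lPv_K\|\le C_lK^{l+3/4}$ for all $l\ge0$ and all $K$.
\item For each $K$, the functions $(\lambda^{-2}i\partial_t-1)v_K$, $(\lambda^{-2}\partial_s^2+1)v_K$, $Pv_K-\Pi_K\Gamma(Vv)$ and $\one_{\{B(x,2/K)\subset\Omega\}}v_K$ tend to zero.
\item There are $K_j\to\infty$ and sets $Z_j=Z_{j,n}$, each a union of intervals $[k,k+1]\cap(-\lambda,\lambda)$ with $k\in\Z$, such that for each $j$ and large $n$,
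\[
E_j:=\|v_1\|^2_{L^2((0,T)\times Z_j\times(-1,1))}+\|v-v_{K_j}\|^2_{L^2((0,T)\times G_j\times J_0)}\le C2^{-j}.
\]
Here $G_j$ is the $1$-neighbourhood of $(-\lambda,\lambda)\setminus Z_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathrm d\omega=\mathrm dx_0\dd\theta$, and let $m(\omega)$ be the square of the norm in \eqref{equ:norm}. Since $v$ is concentrated at frequencies $|\xi|\sim\lambda$, Plancherel's theorem gives $\int m\dd\omega\ge c>0$. Fix $\phi_1\in C_c^\infty(\R)$ equal to $1$ on $[-2R,2R]$, and put
\[
\|g\|_\omega=\|\langle D_y\rangle^{-3/4}(\phi_1(y)g)\|_{L^2((0,T)\times(-\lambda,\lambda)\times\R)} .
\]
By \eqref{equ:ang}, $\int\|\Gamma g\|_\omega^2\dd\omega\le C\|g\|^2_{L^2((0,T)\times\R^2)}$. So $A_1=\|v\|_\omega^2+\|Pv\|_\omega^2$ has bounded integral, and
\[
A_2=\|Pv-\Gamma(Vv)\|_\omega^2+\|(\lambda^{-2}i\partial_t-1)v\|_\omega^2+\|\Gamma(\one_\Omega u)\|_\omega^2
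\]
has integral $o(1)$.

Given $\eta_j$ and $K_j$, call $s$ bad if $q_{K_j}>\eta_jq$ at $(x_0+s\theta,\theta)$. Let $Z_j(\omega)$ be formed by the intervals $[k,k+1]$ in which at least half of the points are bad. For each $s\in[k,k+1]$, the discs defining $q$ and $q_{K_j}$ contain $[k,k+1]\times(-1,1)$ and $[k-1,k+2]\times J_0$ respectively. Therefore
\[
E_j\le2\int_{-\lambda-1}^{\lambda+1}(\one_{\rm bad}+\eta_j)\,q\dd s,\qquad
\int E_j\dd\omega\le C\nu\{q_{K_j}>\eta_jq\}+C\eta_j .
\]
By Lemma \ref{le:onedir}, we can choose $\eta_j$ and $K_j\ge2^j$ so that $\limsup_n\int E_j\dd\omega\le4^{-j}$.

If $j_n\to\infty$ slowly enough, $A_1+j_nA_2+\sum_{j\le j_n}2^jE_j$ has bounded integral. It is thus at most $Cm(\omega_n)$ at some $\omega_n$ with $m(\omega_n)>0$. We divide $v$ by $\sqrt{m(\omega_n)}$, which gives \eqref{equ:norm} and (c). On the box in the statement, $\|\partial_y^l\Pi_Kg\|\le C_lK^{l+3/4}\|g\|_\omega$. This yields (a) and (b), once we note that $\partial_s^2=P-\partial_y^2-i\partial_t$, and that $\Pi_K\Gamma u=\Pi_K\Gamma(\one_\Omega u)$ where $B(x,2/K)\subset\Omega$ if $\lambda\ge K$.
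\end{proof}

\subsection{Unique continuation in a corridor}
We use three standard inequalities. First, let $\varphi(y)=(y+R+1)^2/2$ and $\tau\ge1$. If $z$, $\partial_y^2z$ and $Pz$ belong to $L^2(\R^3)$ and $z=0$ for $|y|>R$, then
\begin{equation}\label{equ:carl}
\tau^{3/2}\|e^{\tau\varphi}z\|+\tau^{1/2}\|\partial_y(e^{\tau\varphi}z)\|\le\|e^{\tau\varphi}Pz\| .
\end{equation}
Indeed, $e^{\tau\varphi}Pe^{-\tau\varphi}$ has symmetric part $P+\tau^2\varphi'^2$ and antisymmetric part $-2\tau\varphi'\partial_y-\tau$. Their commutator is $-4\tau\partial_y^2+4\tau^3\varphi'^2$, and $\varphi'\ge1$ on the support.

Second, on any $s$-interval of length at least $1/\lambda$,
\begin{equation}\label{equ:interp}
\|\lambda^{-1}\partial_sz\|^2\le C\|z\|\big(\|z\|+\|\lambda^{-2}\partial_s^2z\|\big).
\end{equation}

Third, let $\mathsf Q=\one_{\{|D_s|\ge\lambda/2\}}$. Plancherel's theorem in $t$ gives the local smoothing bound $\sup_s\|e^{it\partial_s^2}\mathsf Qg\|_{L^2_t}\le C\lambda^{-1/2}\|g\|$ of \cite{KPV}. By duality and Cauchy--Schwarz, if $f$ vanishes for $s\notin Z$, then
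\begin{equation}\label{equ:kato}
\sup_t\Big\|\int_0^te^{i(t-t')\partial_s^2}\mathsf Qf(t')\dd t'\Big\|\le C\Big(\frac{|Z|}\lambda\Big)^{1/2}\|f\| .
\end{equation}

\begin{proof}[End of the proof of Proposition \ref{prop:high}]
We work in the corridors of Lemma \ref{le:corridor}, and (a), (b), (c) refer to that lemma. We put $\hat s=s/\lambda$ and pass to subsequences freely.

\smallskip
\textbf{Step 1.} Continuity of the energy. Fix $K$, a real $\chi\in C_c^\infty(0,T)$ and an interval $J\subset J_0$. View $z=\chi v_K$ as a function of $s$ with values in $L^2((0,T)\times J)$. At $s=\lambda\hat s$, set
\[
e_n(\hat s)=\lambda\|z\|^2+\lambda^{-1}\|\partial_sz\|^2,\qquad
\tilde e_n(\hat s)=\lambda^{-1}\big(\langle i\partial_tz,z\rangle+\|\partial_sz\|^2\big).
\]
By (a), (b) and \eqref{equ:interp}, $e_n$ is bounded in $L^1(-1,1)$ and $e_n-\tilde e_n\to0$ in $L^1$. Also
\[
|\tilde e_n'|=2\big|\operatorname{Re}\langle(i\partial_t+\partial_s^2)z,\partial_sz\rangle\big|\le k_ne_n^{1/2},
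\]
with $k_n$ bounded in $L^2(-1,1)$. So $\tilde e_n$ is bounded in $W^{1,1}$, and hence uniformly. Then $e_n\le C+|e_n-\tilde e_n|$, which gives $|\tilde e_n(a)-\tilde e_n(b)|\le C|a-b|^{1/2}+o(1)$. By Arzel\`a--Ascoli, a subsequence of $e_n$ converges in $L^1$ to a continuous function $e[\chi,K,J]$.

\smallskip
\textbf{Step 2.} Two walls. Choose $\chi_0,\chi_1\in C_c^\infty((0,T);[0,1])$, with $\chi_0=1$ on $I_0$ and $\chi_1=1$ on an open interval $I_1\supset\supp\chi_0$. By \eqref{equ:norm}, the function $e_0=e[\chi_0,1,(-1,1)]$ has a positive lower bound on an open interval $\Sigma\Subset(-1,1)$. We apply (c), and \eqref{equ:interp} on the unit intervals of $Z_j$. Together with the $L^1$ convergence in Step 1, this gives
\begin{equation}\label{equ:Z}
\limsup_n\lambda^{-1}|Z_j\cap\lambda\Sigma|\le C2^{-j/2}.
\end{equation}

Consider the grid of mesh $\rho$ in the coordinates $(s,y)$, and let $J_1,\dots,J_k$ be its intervals contained in $(R/2,R)$. Let $Y_i$ be the union of the grid intervals $I\subset(-\lambda,\lambda)$ with $(I\times J_i)^\rho\subset\Omega$. By \eqref{equ:discs}, the weak-$*$ limits $\gamma_i$ of $\one_{Y_i}(\lambda\hat s)$ satisfy $\sum_i\gamma_i>0$ almost everywhere. For $K\ge2/\rho$, (b) and \eqref{equ:interp} give $\int\gamma_i\,e[\chi_1,K,J_i]=0$. The $k$ closed sets $\bigcap_{K\ge2/\rho}\{e[\chi_1,K,J_i]=0\}$ thus cover almost all of $\Sigma$, and hence all of it. One of them contains a subinterval of $\Sigma$.

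We repeat the argument for negative $y$ and shrink $\Sigma$. This gives open intervals $J_+\subset(R/2,R)$ and $J_-\subset(-R,-R/2)$ such that, for all $K\ge2/\rho$,
\begin{equation}\label{equ:wall}
v_K\to0\quad\text{and}\quad\partial_yv_K\to0\qquad\text{in }L^2(I_1\times\lambda\Sigma\times J_\pm).
\end{equation}
The second limit follows from the first by interpolation with (a).

\smallskip
\textbf{Step 3.} Finite mass between the walls. Let $J$ be the closed interval joining the midpoints of $J_\pm$. Let $\beta\in C_c^\infty(J_-\cup J\cup J_+;[0,1])$ equal $1$ near $J$. Functions on $I_1\times\Sigma$ will be evaluated at $(t,s/\lambda)$. For real $\chi\in C_c^\infty(I_1\times\Sigma)$ and $z=\chi\beta v_K$, \eqref{equ:wall} gives
\begin{equation}\label{equ:Pz}
Pz=\chi\beta Pv_K+\beta\big(i\partial_t\chi+2(\partial_{\hat s}\chi)\lambda^{-1}\partial_s\big)v_K+o(1)\quad\text{in }L^2 .
\end{equation}
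For any bounded $g(y)$ supported in $J_0$, integration by parts and (b) give
\begin{equation}\label{equ:equi}
\|\chi g\lambda^{-1}\partial_sv_K\|=\|\chi gv_K\|+o(1).
\end{equation}
From \eqref{equ:carl} with $\tau=1$ and (a), we get $\limsup_n\|\chi\partial_y(\beta v_K)\|\le C_\chi K^{3/4}$. Now
\[
v_{2K}-v_K=(1-\Pi_K)v_{2K}-(1-\Pi_{2K})v_K,
\]
so $\limsup_n\|\chi\one_J(v_{2K}-v_K)\|\le C_\chi K^{-1/4}$ for large $K$. This is summable over dyadic $K$. Using \eqref{equ:wall} again, we see that
\[
[g]_\tau:=\limsup_{K\to\infty}\limsup_{n\to\infty}\|ge^{\tau\varphi}\beta v_K\|
\]
is finite for all $g\in C_c(I_1\times\Sigma)$ and $\tau\ge0$. Moreover $[g]_0\le[g]_\tau\le e^{C\tau}[g]_0$.

\smallskip
\textbf{Step 4.} The main inequality. We show that for $\tau\ge1$,
\begin{equation}\label{equ:main}
\tau^{3/2}[\chi]_\tau\le C[\chi]_\tau+C\big[|\nabla\chi|\big]_\tau,
\end{equation}
where $\nabla=(\partial_t,\partial_{\hat s})$ and $C$ is independent of $\tau$ and $\chi$. Fix $K\ge\tau$ large and $j$ large. Split $Pz=f_1+f_2$, with $f_2=\one_{Z_j}(s)\chi\beta Pv_K$.

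For $s\notin Z_j$, (b) and (c) allow us to replace $Pv_K$ by $\Pi_K\Gamma(Vv_{K_j})$, with an error $C2^{-j/2}+o(1)$ in $L^2$. Over the range of the kernel of $\Pi_K\Gamma$, the weight $e^{\tau\varphi}$ changes by a bounded factor and $\chi$ changes by $o(1)$. The points near $\supp\beta$ at which $\beta\ne1$ lie in $J_\pm$, where $v_{K_j}\to0$. With \eqref{equ:Pz} and \eqref{equ:equi}, we obtain
\[
\|e^{\tau\varphi}f_1\|\le C\|\chi e^{\tau\varphi}\beta v_{K_j}\|+C\big\||\nabla\chi|e^{\tau\varphi}\beta v_K\big\|+C_{\chi,\tau}2^{-j/2}+o(1).
\]

To remove $f_2$, set $z'=-i\chi_1(t)\int_0^te^{i(t-t')\partial_s^2}\mathsf Qf_2(t')\dd t'$. It vanishes for $|y|>R$. Apply \eqref{equ:kato} to $f_2$ and $\partial_y^2f_2$. By (a), \eqref{equ:Z} and $\chi_1f_2=f_2$,
\[
\|z'\|+\|Pz'-\mathsf Qf_2\|\le C_{\chi,K}2^{-j/4}+o(1).
\]
Also $z-\mathsf Qz\to0$, because $(\lambda^{-2}\partial_s^2+1)z\to0$. The projection $\mathsf Q$ commutes with $P$ and with $e^{\tau\varphi}$. So \eqref{equ:carl}, applied to $\mathsf Qz-z'$, gives
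\[
\tau^{3/2}\|e^{\tau\varphi}z\|\le\|e^{\tau\varphi}f_1\|+C_{\chi,K,\tau}2^{-j/4}+o(1).
\]
Letting $n\to\infty$, then $j\to\infty$, and then $K\to\infty$ proves \eqref{equ:main}.

\smallskip
\textbf{Step 5.} Conclusion. Let $g_0\in C_c^\infty(\Sigma;[0,1])$ be nonzero, and put $g=\chi_0(t)g_0(\hat s)$. Choose $\chi\in C_c^\infty(I_1\times\Sigma;[0,1])$ equal to $1$ on $\supp g$. For large $\tau$, \eqref{equ:main} applied to $\chi^m$ gives
\[
[\chi^m]_\tau\le C_1m\tau^{-3/2}[\chi^{m-1}]_\tau,\qquad m\ge2 .
\]
We iterate up to $m=\lfloor\tau^{3/2}/(2C_1)\rfloor$ and find $[g]_0\le2^{1-m}e^{C\tau}[\chi]_0$. Letting $\tau\to\infty$ gives $[g]_0=0$.

Finally, $v_1=\Pi_1v_K+(1-\Pi_K)v_1$, and the last term is $O(1/K)$ on $|y|<1$ by (a). As $\beta=1$ on $(-2,2)$, it follows that $gv_1\to0$ in $L^2(|y|<1)$. By \eqref{equ:equi}, $\int g_0^2e_0=0$. This contradicts the positivity of $e_0$ on $\Sigma$.
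\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{S:main}

For bounded energies we use the following consequence of \cite[Corollary 2.2]{NTTV}.

\begin{theorem}[\cite{NTTV}]\label{thm:NTTV}
Suppose that every cell of a square grid of mesh $G$ contains a disc of radius $\rho<G/2$ included in $\Omega$. For all $M,E>0$ there is $C=C(G,\rho,M,E)$ such that $\|f\|\le C\|f\|_{L^2(\Omega)}$ whenever $V$ is real, $\|V\|_\infty\le M$ and $f=\one_{(-\infty,E]}(H)f$.
\end{theorem}

The next lemma links it to the evolution, without any compactness.

\begin{lemma}\label{le:glue}
Let $A_n\ge-M$ be self-adjoint operators on a Hilbert space, $\mathcal C$ a bounded operator, and $f_n$ unit vectors. If $\int_0^T\|\mathcal Ce^{-itA_n}f_n\|^2\dd t\to0$, then $\mathcal Cg(A_n)f_n\to0$ for every $g\in C_c(\R)$.
\end{lemma}

\begin{proof}
We may assume $A_n\ge0$ and $\|\mathcal C\|\le1$. For a unit vector $h$, the function $F(z)=\langle\mathcal Ce^{-izA_n}f_n,h\rangle$ is holomorphic and bounded by $1$ in the lower half-plane, and continuous up to the boundary. Let $a>0$. The Poisson inequality for $\log|F|$ and Jensen's inequality give $|F(-ia)|\le C\|F\|_{L^2(0,T)}^\alpha$, where $C,\alpha>0$ depend only on $a$ and $T$. Hence $\mathcal Ce^{-aA_n}f_n\to0$. By the Stone--Weierstrass theorem, these exponentials span a dense subspace of $C_0([0,\infty))$.
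\end{proof}

\begin{remark}
A substitute for the compactness-uniqueness argument in non-compact settings is asked for in \cite[Section 1.3]{SSY}. Lemma \ref{le:glue} provides one for $A\ge0$ and bounded $\mathcal C$. Suppose that observability holds in time $T$ up to a remainder $C\|(1+A)^{-1}f\|^2$, and that $\mathcal C$ is bounded from below on each spectral subspace $\{A\le E\}$. Along an unobserved sequence, the lemma forces $(1+A)^{-1}f_n\to0$. So the remainder can be dropped, in the same time $T$. No growth condition in $E$ is needed, nor observability of the heat semigroup.
\end{remark}

\begin{proof}[End of the proof of Theorem \ref{thm:main}]
Clearly (ii) implies (iii).

\smallskip
\textbf{Step 1.} (i) implies (ii). Suppose that (ii) fails. Then there are $T,M$, real potentials with $\|V_n\|_\infty\le M$, and solutions $u_n=e^{-itH_n}f_n$ with $\|f_n\|=1$ and $\|u_n\|_{L^2((0,T)\times\Omega)}\to0$. By Lemma \ref{le:glue}, \eqref{equ:discs} and Theorem \ref{thm:NTTV}, we have $g(H_n)f_n\to0$ for all $g\in C_c(\R)$. So $\one_{(-\infty,2E_n]}(H_n)f_n\to0$ for some $E_n\to\infty$.

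Let $D=\sqrt{E_n}$. Fix an even real $g\in C_c^\infty(-1,1)$ with $\|g\|=1$, and put $g_E=D^{-1/2}g((H_n-E)/D)$. Then $\int_{E_n}^\infty\|g_Ef_n\|^2\dd E\to1$. Fourier inversion and Plancherel's theorem in $E$ give
\[
\int_\R\|g_Eu_n(t)\|_{L^2(\Omega)}^2\dd E=\int_\R D|\widehat g(Dt')|^2\,\|u_n(t+t')\|_{L^2(\Omega)}^2\dd t' .
\]
The integral of the right side over $t\in(T/3,2T/3)$ is at most
\[
\|u_n\|^2_{L^2((0,T)\times\Omega)}+T\int_{|t'|>DT/3}|\widehat g(t')|^2\dd t'=o(1).
\]
Hence, for some $E=\lambda_n^2\ge E_n$, the normalized solution $g_Eu_n/\|g_Ef_n\|$ tends to zero in $L^2((T/3,2T/3)\times\Omega)$. Its spectrum lies within $D\le\lambda_n$ of $\lambda_n^2$. After a translation in time, this contradicts Proposition \ref{prop:high}.

\smallskip
\textbf{Step 2.} (iii) implies (i), for any measurable $\Omega$. Suppose that $\Omega$ leaves a web. Since $L\to\infty$ as $\eps\to0$, the union of $\Omega$ with any disc leaves a web with the same $r,\delta$. Start with $\rho_1=1$. Given $\rho_n$, apply Proposition \ref{prop:quasi} to $\Omega\cup B(0,\rho_n)$ with $\eta=1/n$, and call the results $\lambda_n,V_n,v_n$. Choose $\rho_{n+1}>\rho_n+1$ and a smooth function $0\le\beta_n\le1$, supported in $\{\rho_n<|x|<\rho_{n+1}\}$, such that $\|(1-\beta_n)v_n\|\le2/n$.

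The potential $V=\sum_n\beta_nV_n$ is smooth, $|V|\le M$, and $|V-V_n|\le2M(1-\beta_n)$. So $\|(H-\lambda_n^2)v_n\|\to0$. By Duhamel's formula, $e^{-itH}v_n-e^{-it\lambda_n^2}v_n\to0$ uniformly on bounded time intervals. As $\|v_n\|=1$ and $\|v_n\|_{L^2(\Omega)}\to0$, the estimate \eqref{est:obs} fails for this $V$ and every $T$.
\end{proof}

\appendix
\section{Proof of Corollary \ref{cor:example}}\label{App}

The set $\Omega_\gamma$ is a union of equal discs, so Theorem \ref{thm:main} applies. We write $f(x_1)=\log^\gamma(2+|x_1|)$.

\smallskip
\textbf{Case 1.} Let $\gamma>1$. For large $a$, put $L=ca(\log a)^{(1-\gamma)/2}$. If $c$ is a small constant, $f$ differs from its tangent at $a$ by at most $1/100$ on $[a-1,a+L+1]$. Take $m$ horizontal segments of length $L$ starting on $\{x_1=a\}$ at the heights $1,\dots,m$. Take $m$ more, parallel to the tangent, starting on the same line at the heights in $(f(a)+\Z)\cap[0,m)$. With $r=1/20$, all the tubes avoid $\Omega_\gamma$, and parallel ones are disjoint.

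The angle $\alpha$ between the two families satisfies $\alpha\to0$ and $\alpha L\sim c\gamma(\log a)^{(\gamma-1)/2}\to\infty$, which gives (W2). If $m/(\alpha L)\to\infty$, there are $(1+o(1))m\alpha L$ crossings, each with an overlap $4r^2/\sin\alpha$. This gives (W3), so $\Omega_\gamma$ leaves a web.

\smallskip
\textbf{Case 2.} Let $\gamma\le1$, so that $|f'(x_1)|\le C/(2+|x_1|)$. Consider a segment $\sigma$ of length $L$ whose angle $\alpha$ with the horizontal satisfies $L\sin\alpha\ge A$, where $A$ is a large constant. On one of its outer thirds, $|x_1|$ varies by a factor at most $3$, so the variation of $f$ there is bounded by a constant.

This third contains $\lfloor L\sin\alpha/3\rfloor$ pieces along which $x_2$ runs over a unit interval. On at least half of them $f$ varies by at most $1/20$, and at least a tenth of each such piece lies in $X_\gamma$. Hence $|\sigma^r\cap\Omega_\gamma|\ge c_rL$. For small $\eps$, all segments satisfying (W1) therefore have $\sin\alpha<A/L$. By (W2) their tubes are disjoint, and (W3) fails. So $\Omega_\gamma$ leaves no web. \qed

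\end{document}
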